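\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\allowdisplaybreaks
\def\de{{\rm d}}
\def\R{\mathbb{R}}
\def\hh{\hat h_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the limit tests of a family of $\phi$-divergence statistics\\ for discretely observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Gregorio and Iacus associated with every smooth convex function $\phi$ a test for a discretely observed ergodic diffusion. For each fixed $\phi$, its local power is that of the quasi-likelihood ratio test. We ask which tests are obtained when $\phi$ may depend on the sample size. For models with bounded score coefficients, and for multidimensional Ornstein-Uhlenbeck models, we determine all the limits, with no restriction on the sequence $\phi_n$. The limit acceptance regions are exactly the Orlicz balls of the score, cut by a convex constraint which comes from the extreme increments. We also characterize the alternatives at which the family reaches the Neyman-Pearson bound.

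For the power divergence of index $\lambda_n$, the chi squared limit holds if and only if $\lambda_n=o(\sqrt n)$, and a phase transition occurs at an explicit multiple of $\sqrt n$. Beyond it, in a scale model with bounded coefficients, the test ignores the drift and becomes the optimal one-sided test for the volatility. These results offer an explanation of the large gains of power seen in published simulations, and show that such gains come with bias.
\end{abstract}

\section{Introduction}

Stochastic differential equations are routinely fitted to data recorded on a fine time grid, and many statistics are available for testing their parameters. Most of them have the same first order asymptotic theory. The choice among them is therefore left to simulation, even when the simulated powers differ by much more than that theory suggests.

Let $X$ be a $d$-dimensional ergodic diffusion solving $\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t$, with unknown $\theta=(\alpha,\beta)\in\R^{p+q}$, and observed at the times $i\Delta_n$, $0\le i\le n$. We consider the problem
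$$H_0:\theta=\theta_0\quad\text{versus}\quad H_1:\theta\ne\theta_0 .$$
Quasi-likelihood ratio, Wald and score tests for this kind of data were studied by Kitagawa and Uchida (2014) and Kawai and Uchida (2020). De Gregorio and Iacus (2019) used an empirical $L^2$-distance between quasi-loglikelihoods. In a nonsynchronous model with deterministic coefficients, Ogihara and Ueno (2025) proved that the quasi-likelihood ratio test is asymptotically optimal among invariant tests. All these statistics have chi squared limits.

Our subject is the family introduced by De Gregorio and Iacus (2011). Let $\mathcal F$ be the class of convex $C^2$ functions on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Let $p_i(\theta)$ be the Gaussian approximation of the $i$th transition density and $\hat\theta_n$ an efficient estimator. The statistics are
\begin{equation}\label{eq:T}
T_{\phi,n}=2\sum_{i=1}^n\phi\left(\frac{p_i(\hat\theta_n)}{p_i(\theta_0)}\right),\qquad\phi\in\mathcal F .
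\end{equation}
The main examples are the power divergences of Cressie and Read (1984),
$$\phi_\lambda(x)=\frac{x^{\lambda+1}-x-\lambda(x-1)}{\lambda(\lambda+1)},$$
defined by continuity for $\lambda=0,-1$. For each fixed $\phi$, De Gregorio and Iacus obtained a $\chi^2_{p+q}$ null limit and the same local power as the generalized quasi-likelihood ratio test (GQLRT). Yet in their Ornstein-Uhlenbeck experiment with $n=1000$, the choice $\lambda=-10$ has power $0.640$ at an alternative where the GQLRT has $0.444$. At the same local alternative the gap is $0.058$ for $n=250$ and $0.142$ for $n=500$, so it grows with the sample size.

A user chooses $\phi$ knowing $n$, and equivalence for one $\phi$ at a time does not tell how much that choice can matter. We therefore ask: \emph{which tests arise as limits of \eqref{eq:T} when $\phi=\phi_n$ is an arbitrary sequence in $\mathcal F$?} As far as we know, the family has only been studied with $\phi$ fixed.

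Theorem \ref{th:main} answers the question for two classes of models and every level below $1/2$. Along subsequences, the test accepts when the rescaled estimator falls in the intersection of two convex sets. The first is an Orlicz ball of the score and comes from the bulk of the increments. The second comes from the extreme increments. Conversely, every such intersection occurs. Theorem \ref{th:np} deduces that no limit test dominates another and decides when the Neyman-Pearson bound is reached. Theorems \ref{th:cr} and \ref{th:bias} describe all the regimes of the power divergences.

Several ingredients have precedents elsewhere. For multinomial data, Read and Cressie (1988) discuss how a large $|\lambda|$ makes the statistic depend on the most extreme cell, and Gaunt (2021) bounds the error of the chi squared approximation explicitly in $\lambda$. The competition between bulk and extremes in a sum of exponentials is familiar from the random energy model (Derrida, 1981; Ben Arous {\it et al.}, 2005). Lemma \ref{lem:order} is related to the limit sets of i.i.d.\ samples of Davis {\it et al.} (1988), and the crossing argument in Theorem \ref{th:np} is due to Birnbaum (1955).

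Section \ref{sec:model} fixes the notation and the assumptions. Section \ref{sec:prel} describes the bulk and the extremes of the ratios in \eqref{eq:T}. The main results are in Section \ref{sec:main}. Section \ref{sec:num} compares them with the published simulations and Section \ref{sec:ext} discusses their scope. Standard auxiliary facts are in the Appendix.

\section{Notation and basic assumptions}\label{sec:model}

The process starts from $X_0=x_0$, $W$ is a multidimensional standard Brownian motion, $p,q\ge1$, and $\theta_0$ is interior to a compact parameter set $\Theta$. With $t_i=i\Delta_n$ and $T=n\Delta_n$, the design satisfies
$$n\Delta_n^2\to0,\qquad \log T/\log n\to\tau\in(0,1/2].$$
We use the following notation.
\begin{itemize}
\item $X_i=X_{t_i}$, $\Sigma=\sigma\sigma'$ and $\overline X_i(\alpha)=X_i-X_{i-1}-\Delta_nb(\alpha,X_{i-1})$. The quantity $p_i(\theta)$ is the $N(0,\Delta_n\Sigma(\beta,X_{i-1}))$ density evaluated at $\overline X_i(\alpha)$.
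\item For $h=(a,v)\in\R^p\times\R^q$, $P_h$ is the law of the sample under $\theta=(\alpha_0+a/\sqrt T,\beta_0+v/\sqrt n)$. We put $\hh=(\sqrt T(\hat\alpha_n-\alpha_0),\sqrt n(\hat\beta_n-\beta_0))$. Probabilities refer to $P_0$ unless stated otherwise.
\item With all coefficients evaluated at $(\theta_0,x)$, the score coefficients are
$$m(a,x)=\Sigma^{-1/2}\sum_{j}a_j\partial_{\alpha_j}b,\qquad A(v,x)=\Sigma^{-1/2}\Big(\sum_jv_j\partial_{\beta_j}\Sigma\Big)\Sigma^{-1/2},$$
and the score in the direction $h$ is
$$S_h(x,z)=m(a,x)'z+\tfrac12\{z'A(v,x)z-\tr A(v,x)\}.$$
\item $L=\lceil\log n\rceil$, $u_+=\max(u,0)$, and $[u]_R$ is the point of $[-R,R]$ nearest to $u$.
\item The level $\gamma\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $\Phi(z_\gamma)=1-\gamma$. The letter $\kappa$ denotes a positive constant which may change from line to line.
\end{itemize}

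The following conditions are in force throughout.
\begin{itemize}
\item[$\mathcal A_1.$] $b(\alpha_0,\cdot)$ and $\sigma(\beta_0,\cdot)$ are Lipschitz and $\inf_{\beta,x}\det\Sigma(\beta,x)>0$. The coefficients and their derivatives in $\theta$ up to order two are continuous in $(\theta,x)$ and of polynomial growth in $x$, uniformly in $\theta$.
\item[$\mathcal A_2.$] Under $\theta_0$, $\sup_tE|X_t|^k<\infty$ for all $k$. There is a probability $\mu$ with full support such that $t^{-1}\int_0^tf(X_s)\de s\to\int f\de\mu$ in probability for every bounded continuous $f$.
\end{itemize}
We write $S_h$ for the random variable $S_h(x,z)$ under $\mu\otimes N(0,I_d)$. It is centered and $ES_h^2=h'\mathcal Ih$, where $\mathcal I=\mathrm{diag}(\mathcal I_b,\mathcal I_\sigma)$ is the Fisher information.
\begin{itemize}
\item[$\mathcal A_3.$] $\mathcal I$ is positive definite. For every $h$, $P_h$ is contiguous to $P_0$, and the law of $\hh$ under $P_h$ converges to $\Gamma_h=N(h,\mathcal I^{-1})$.
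\item[$\mathcal A_4.$] One of the following holds.
\begin{itemize}
\item[(B)] $m(a,\cdot)$ and $A(v,\cdot)$ are bounded for all $a,v$.
\item[(G)] $\sigma$ does not depend on $x$, $b(\alpha,x)=b_0(\alpha)-b_1(\alpha)x$, and the eigenvalues of $b_1(\alpha_0)$ have positive real parts.
\end{itemize}
\end{itemize}
Condition $\mathcal A_3$ is the usual basis of local power calculations, and it is the only property of $\hat\theta_n$ that we use. For sufficient conditions, see Kessler (1997) and Yoshida (2011) on the quasi-maximum likelihood estimator and Gobet (2002) on local asymptotic normality. An example of (B) is $b(\alpha,x)=-x+\sum_j\alpha_jf_j(x)$ with bounded $f_j$, when $\Sigma$ is uniformly elliptic and $\partial_\beta\Sigma$ is bounded.

In case (G), $\mu=N(\bar x,\Omega)$ with $\Omega$ invertible. We define the matrix $B(a)$, which is linear in $a$, by
$$m(a,\bar x+\Omega^{1/2}y)=m(a,\bar x)+B(a)y.$$
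In case (B) we put $B\equiv0$. For $0\le s\le1$ let
$$\mathcal K_s=\{(y,z)\in\R^d\times\R^d:\ |y|^2+|z|^2\le1,\ s|y|^2\le\tau\}$$
and
\begin{equation}\label{eq:rho}
\rho_s(h)=\sup\{z'A(v,x)z+2z'B(a)y:\ x\in\R^d,\ (y,z)\in\mathcal K_s\}.
\end{equation}
If $B\equiv0$, then $\rho_s(h)=\sup_x\lambda_{\max}(A(v,x))_+$ depends on neither $s$ nor $a$.

Each $\rho_s$ is finite, nonnegative, convex and positively homogeneous. As a function of $s$, $\rho_s(h)$ is nonincreasing and is constant on $[0,\tau]$, while $s\rho_s(h)$ is nondecreasing. Hence $\rho_s(h)$ is jointly continuous. Since $\mathcal K_s$ has nonempty interior and $\mathcal I$ is positive definite,
\begin{equation}\label{eq:nondeg}
\rho_s(h)=\rho_s(-h)=0\quad\Longrightarrow\quad v=0\ \text{ and }\ B(a)=0 .
\end{equation}
By symmetry of $\Gamma_0$, it follows that $\Gamma_0(\rho_s>0)\ge1/2>\gamma$.

\section{Preliminary results}\label{sec:prel}

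Every statistic \eqref{eq:T} is a symmetric function of the variables
$$U_i=\sqrt n\left(\frac{p_i(\hat\theta_n)}{p_i(\theta_0)}-1\right),\qquad 1\le i\le n .$$
To treat all $\phi$ together, we need their empirical distribution from the center up to the maximum. Put
$$Z_i=\Delta_n^{-1/2}(\Sigma^{-1/2}\sigma)(\beta_0,X_{i-1})(W_{t_i}-W_{t_{i-1}}).$$
This vector is $N(0,I_d)$ and independent of the past up to time $t_{i-1}$.

\begin{lemma}\label{lem:exp}
$\max_{i\le n}|U_i-S_{\hh}(X_{i-1},Z_i)|\to0$ in probability.
\end{lemma}

\begin{proof}
Since $\hh$ is tight, it suffices to argue uniformly for $\theta=(\alpha_0+a/\sqrt T,\beta_0+v/\sqrt n)$ with $|h|\le K$. Let $\mathcal R_i$ stand for any term such that each moment of $\sup_{|h|\le K}|\mathcal R_i|$ is bounded in $i$ and $n$. By Markov's inequality, $\max_i\sup_h|\mathcal R_i|=o_P(n^\varepsilon)$ for every $\varepsilon>0$.

Write $\Sigma_0=\Sigma(\beta_0,X_{i-1})$ and $\zeta_i=\Delta_n^{-1/2}\Sigma_0^{-1/2}\overline X_i(\alpha_0)$. By $\mathcal A_1$, $\Sigma^{-1}$ has polynomial growth, and Taylor's formula gives
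\begin{align*}
\Delta_n^{-1/2}\Sigma_0^{-1/2}\overline X_i(\alpha)&=\zeta_i-n^{-1/2}m(a,X_{i-1})+(nT)^{-1/2}\mathcal R_i,\\
\Sigma_0^{1/2}\Sigma^{-1}(\beta,X_{i-1})\Sigma_0^{1/2}&=I_d-n^{-1/2}A(v,X_{i-1})+n^{-1}\mathcal R_i,\\
\log\det\Sigma(\beta,X_{i-1})-\log\det\Sigma_0&=n^{-1/2}\tr A(v,X_{i-1})+n^{-1}\mathcal R_i .
\end{align*}
By Lemma \ref{lem:inc}, $\zeta_i=Z_i+\Delta_n^{1/2}\mathcal R_i$. Therefore
$$\sqrt n\log\frac{p_i(\theta)}{p_i(\theta_0)}=S_h(X_{i-1},\zeta_i)+T^{-1/2}\mathcal R_i=S_h(X_{i-1},Z_i)+(T^{-1/2}+\Delta_n^{1/2})\mathcal R_i .$$
The factor $T^{-1/2}+\Delta_n^{1/2}$ is bounded by a negative power of $n$. Finally, $\sqrt n(e^{u/\sqrt n}-1)=u+O(u^2/\sqrt n)$ for $|u|\le\sqrt n$, and $S_h(X_{i-1},Z_i)$ is itself of type $\mathcal R_i$.
\end{proof}

\begin{lemma}\label{lem:lln}
If $f$ is Lipschitz and $G_f(h)=Ef(S_h)$, then $n^{-1}\sum_if(U_i)-G_f(\hh)\to0$ in probability.
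\end{lemma}

\begin{proof}
Fix $h$ and let $\bar f(x)=Ef(S_h(x,Z_1))$, a continuous function of polynomial growth. The variables $f(S_h(X_{i-1},Z_i))-\bar f(X_{i-1})$ are martingale differences with bounded variance. With Lemma \ref{lem:erg}, this gives $n^{-1}\sum_if(S_h(X_{i-1},Z_i))\to G_f(h)$. Both sides are Lipschitz in $h$ with constants $O_P(1)$, so the convergence is uniform on compact sets. Now apply Lemma \ref{lem:exp}.
\end{proof}

For integers $0\le k\le L$ let $n_k=\lceil ne^{-k}\rceil$, so that $n_L=1$ and $n_k\le4ne^{-k}$. Let $V_k^\pm$ be the $n_k$th largest of the numbers $(\pm U_i)_+$. Define the event
$$E_n(M,\varepsilon)=\big\{|V_k^\pm-k\rho_{k/L}(\pm\hh)|\le\varepsilon k\ \text{ for both signs and all }M\le k\le L\big\}.$$

\begin{lemma}\label{lem:order}
For every $\varepsilon>0$, $\lim_{M\to\infty}\liminf_{n\to\infty}P(E_n(M,\varepsilon))=1$. In particular, $\max_i|U_i|=O_P(L)$.
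\end{lemma}

\begin{proof}
Order statistics are $1$-Lipschitz for the maximum norm, $S_{-h}=-S_h$, and $\rho_s\ge0$. By Lemma \ref{lem:exp}, it is thus enough to prove the estimate for the $n_k$th largest value $V_k(h)$ of $S_h(X_{i-1},Z_i)$, uniformly in $|h|\le K$. Fix $\delta\in(0,1)$.

\emph{Case (G).} Let $\tilde X$ be the stationary solution driven by $W$, with $\tilde X_0$ independent of $W$, and put $Y_t=\Omega^{-1/2}(\tilde X_t-\bar x)$. Each $w_i=(Y_{t_{i-1}},Z_i)$ is $N(0,I_{2d})$. Let $Q_h(y,z)$ be the quadratic form in \eqref{eq:rho}. The difference $X_t-\tilde X_t=e^{-tb_1(\alpha_0)}(x_0-\tilde X_0)$ is bounded in $t$. Hence there is a finite random variable $\Lambda$, the same for all $n$, $i$ and $|h|\le K$, such that
\begin{equation}\label{eq:quad}
|S_h(X_{i-1},Z_i)-\tfrac12Q_h(w_i)|\le\Lambda(1+|w_i|).
\end{equation}

We start with the upper bound. We have $P(|w_i|^2>2(1+\delta)k)\le\kappa_\delta e^{-(1+\delta/2)k}$. By Markov's inequality, outside an event of probability $\kappa_\delta\sum_{k\ge M}e^{-\delta k/2}$, fewer than $n_k$ indices satisfy $|w_i|^2>2(1+\delta)k$, for every $M\le k\le L$. Lemma \ref{lem:gauss}(i) and a union bound over $\lceil T\rceil=n^{\tau+o(1)}$ unit intervals give $\sup_{t\le T}|Y_t|^2\le2(1+\delta)\tau L$ with probability tending to one. All the remaining indices then satisfy $w_i\in\sqrt{2(1+\delta)k}\,\mathcal K_{k/L}$, whence
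\begin{equation}\label{eq:up}
V_k(h)\le(1+\delta)k\rho_{k/L}(h)+\Lambda(1+2\sqrt k).
\end{equation}

For the lower bound, choose a finite set $\mathcal N$ with the following property: for every $s$, each $w\in\mathcal K_s$ is within $2\delta$ of a point of $\mathcal N\cap(1-\delta)\mathcal K_s$. Such a set is obtained by rounding the coordinates of $(1-\delta)w$ towards zero on a fine grid. For $(y,z)\in\mathcal N\cap(1-\delta)\mathcal K_{k/L}$, let $I$ and $J$ be the unit balls centered at $\sqrt{2k}\,y$ and $\sqrt{2k}\,z$, and let $\nu_I,\nu_J$ be their standard Gaussian measures. A unit ball centered at $x$ has measure at least $\kappa e^{-|x|^2/2-|x|}$. So, for $M$ and $n$ large and $M\le k\le L$,
$$\nu_I\nu_J\ge e^{-(1-\delta)k}\ge2e^{-k},\qquad T\nu_I\ge n^{\delta\tau}.$$
Let $N_I=\#\{i:Y_{t_{i-1}}\in I\}$ and $N=\#\{i:w_i\in I\times J\}$. The matrix $EY_tY_0'$ decays exponentially in $t$, so Lemma \ref{lem:gauss}(ii) gives $\Var N_I\le\kappa n\nu_I/\Delta_n$. Moreover, $N-\nu_JN_I$ is a sum of martingale differences and has variance at most $n\nu_I\nu_J$. By Chebyshev's inequality,
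$$P\big(N<\tfrac12n\nu_I\nu_J\big)\le\frac{\kappa}{T\nu_I}+\frac{8}{n\nu_I\nu_J}\le\kappa n^{-\delta\tau}.$$
There are $O(L)$ choices of $k$ and $(y,z)$. Thus, with probability tending to one, each of the sets $I\times J$ contains at least $n_k$ of the $w_i$. Take $(y,z)$ within $2\delta$ of a maximizer of $Q_h$ on $\mathcal K_{k/L}$. By \eqref{eq:quad},
\begin{equation}\label{eq:low}
V_k(h)\ge k(\rho_{k/L}(h)-\kappa\delta)-\kappa(1+\Lambda)\sqrt k,
\end{equation}
with $\kappa$ independent of $\delta$. The claim follows from \eqref{eq:up} and \eqref{eq:low} on taking $\delta$ small and then $M$ large.

\emph{Case (B).} Now $S_h(X_{i-1},Z_i)=\frac12Z_i'A(v,X_{i-1})Z_i+O(1+|Z_i|)$. The proof of \eqref{eq:up} applies with $w_i=Z_i$ and without the bound on $Y$.

By continuity and compactness, there are finitely many pairs $(O,z)$, with $O$ open and nonempty and $|z|\le1-\delta$, such that for each $|h|\le K$ one pair satisfies $z'A(v,x)z\ge\rho_0(h)-\kappa\delta$ for all $x\in O$. By Lemma \ref{lem:erg}, the count $N_O=\#\{i:X_{i-1}\in O\}$ is at least $n\mu(O)/2$ with probability tending to one. Take $J$ as above, so that $\nu_J\ge e^{-(1-\delta)k}$ for large $k$, and let $N=\#\{i:X_{i-1}\in O,\ Z_i\in J\}$. The martingale sum $N-\nu_JN_O$ has variance at most $n\nu_J$. Its absolute value therefore exceeds $n\nu_J\mu(O)/4$ with probability $O(n^{-\delta})$. If $M$ is large, a union bound shows that $N\ge n_k$ for all pairs and all $M\le k\le L$, with probability tending to one. This proves \eqref{eq:low}.
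\end{proof}

Lemma \ref{lem:order} will be used through a deterministic inequality. Let $f$ vanish at $0$, be nonincreasing to the left of $0$ and nondecreasing to the right. If $k_1\le L$ and $R\ge\max_\pm V_{k_1}^\pm$, then
\begin{equation}\label{eq:sandwich}
\max_{k,\pm}e^{-k}f(\pm V_k^\pm)\le\frac1n\sum_{i=1}^nf(U_i)\le\frac1n\sum_{i=1}^nf([U_i]_R)+11\sum_\pm\sum_{k_1<k\le L}e^{-k}f(\pm V_k^\pm).
\end{equation}
The first inequality holds because $n_k\ge ne^{-k}$. For the second, a value $(\pm U_i)_+>R$ has rank smaller than $n_{k_1}$. The values with rank in $[n_k,n_{k-1})$ are at most $V_k^\pm$, and there are at most $n_{k-1}\le11ne^{-k}$ of them.

\section{The limit tests of the family}\label{sec:main}

A \emph{procedure} is a deterministic sequence $(\phi_n,c_n)$ with $\phi_n\in\mathcal F$ and $c_n>0$. It rejects $H_0$ when $T_{\phi_n,n}>c_n$, and it has level $\gamma$ if $P_0(T_{\phi_n,n}>c_n)\to\gamma$. A closed convex set $C$ is its \emph{limit region} if
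$$P_0\big(\{T_{\phi_n,n}\le c_n\}\,\triangle\,\{\hh\in C\}\big)\to0 .$$
The boundary of a convex set is Lebesgue null. Hence, by $\mathcal A_3$, the power under $P_h$ converges to
$$\pi_C(h)=1-\Gamma_h(C).$$
For the same reason, $C$ is the limit region as soon as the following two conditions hold:
\begin{itemize}
\item[(a)] $P(\hh\in F,\ T_{\phi_n,n}>c_n)\to0$ for every compact $F$ in the interior of $C$;
\item[(b)] $P(\hh\in F,\ T_{\phi_n,n}\le c_n)\to0$ for every compact $F$ disjoint from $C$.
\end{itemize}

Let $\psi:\R\to[0,\infty)$ be convex with $\psi(0)=0$, possibly identically zero. Let $D$ be a nonempty compact subset of $[0,1]\times\R$. Define
\begin{equation}\label{eq:C}
G_\psi(h)=E\psi(S_h),\qquad g_D(h)=\max_{(s,t)\in D}\rho_s(th),\qquad C(\psi,D)=\{G_\psi\le1\}\cap\{g_D\le1\}.
\end{equation}
The function $G_\psi$ takes values in $[0,\infty]$. It is convex and is the increasing limit, as $R\to\infty$, of the continuous functions $G_{\psi,R}(h)=E\psi([S_h]_R)$. So $C(\psi,D)$ is closed and convex. When $B\equiv0$, these regions are the sets
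$$\{(a,v):\ E\psi(S_h)\le1,\ \ -r_-I_d\preceq A(v,x)\preceq r_+I_d\ \text{ for all }x\},\qquad r_\pm\in(0,\infty].$$
The ellipsoid of the chi squared test corresponds to a quadratic $\psi$ and $D=\{(0,0)\}$.

\begin{theorem}\label{th:main}
Assume $\mathcal A_1$--$\mathcal A_4$.
\begin{itemize}
\item[(i)] Every subsequence of a procedure of level $\gamma$ has a further subsequence with a limit region of the form $C(\psi,D)$.
\item[(ii)] For every $\psi$ and $D$ as above and every sequence $c_n>0$, there are $\phi_n\in\mathcal F$ such that $(\phi_n,c_n)$ has limit region $C(\psi,D)$.
\end{itemize}
Thus the limit power functions of level $\gamma$ are exactly the functions $\pi_C$ with $C=C(\psi,D)$ and $\Gamma_0(C)=1-\gamma$.
\end{theorem}

\begin{proof}
We first record two facts about $C=C(\psi,D)$. If $F$ is compact and interior to $C$, a slight dilation of $F$ is still contained in $C$. Since $G_\psi$ and $g_D$ are convex and vanish at $0$, there is $\delta\in(0,1/3)$ such that
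\begin{equation}\label{eq:in}
\max(G_\psi,g_D)\le1-3\delta\quad\text{on }F.
\end{equation}
If $F$ is compact and disjoint from $C$, a covering argument gives $\delta>0$ and $R$ such that
\begin{equation}\label{eq:out}
F\subset\{g_D>1+2\delta\}\cup\{G_{\psi,R}>1+\delta\}.
\end{equation}

(i) Put $\psi_n(u)=(2n/c_n)\phi_n(1+u/\sqrt n)$ for $u>-\sqrt n$, and $\psi_n(u)=\infty$ otherwise. The test accepts if and only if
$$\Psi_n:=\frac1n\sum_{i=1}^n\psi_n(U_i)\le1 .$$
Define the deterministic numbers $u_{n,k}^\pm=\sup\{u\ge0:\psi_n(\pm u)\le e^k\}$.

\emph{Step 1: the level bounds the growth of $\psi_n$.} By the remark after \eqref{eq:nondeg}, there is $\eta>0$ with $\Gamma_0(\rho_1>2\eta)>\gamma$. By Lemma \ref{lem:order}, there is $M_0$ such that, for all large $n$ and either sign, the event
$$\{\Psi_n\le1\}\cap\{\rho_1(\pm\hh)>2\eta\}\cap E_n(M_0,\eta)$$
has positive probability. On this event $V_k^\pm\ge\eta k$ for $M_0\le k\le L$, and \eqref{eq:sandwich} gives $\psi_n(\pm\eta k)\le e^k$. This last inequality is not random. Hence, for all large $n$,
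\begin{equation}\label{eq:apriori}
u_{n,k}^\pm\ge\eta k,\qquad M_0\le k\le L .
\end{equation}

\emph{Step 2: extraction of $\psi$ and $D$.} By Step 1, the convex functions $\psi_n$ are eventually bounded on each compact set. Along a subsequence they converge locally uniformly to a convex $\psi\ge0$ with $\psi(0)=0$. For $M\ge M_0$, the sets
$$D_{n,M}=\{(k/L,\ \pm k/u_{n,k}^\pm):\ M\le k\le L,\ \text{both signs}\}$$
lie in $[0,1]\times[-1/\eta,1/\eta]$. By a diagonal extraction we may assume that $D_{n,M}\to D_M$ in the Hausdorff metric for each $M$. The compact sets $D_M$ decrease to a nonempty compact set $D$. Note that
$$g_{D_{n,M}}(h)=\max_{\pm}\max_{M\le k\le L}\frac{k\rho_{k/L}(\pm h)}{u_{n,k}^\pm}.$$
Let $F$ and $\delta$ be as in \eqref{eq:in} or \eqref{eq:out}. By joint continuity of $\rho$, for every large $M$ we have $|g_{D_{n,M}}-g_D|\le\delta$ on $F$ for all large $n$. We work on $E_n(M,\eta\delta)\cap\{\hh\in F\}$, and let first $n$ and then $M$ tend to infinity.

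\emph{Step 3: condition (b).} Suppose that $g_D(\hh)>1+2\delta$. Then $k\rho_{k/L}(\pm\hh)>(1+\delta)u_{n,k}^\pm$ for some $k\ge M$ and some sign. By \eqref{eq:apriori}, $V_k^\pm>u_{n,k}^\pm$, and \eqref{eq:sandwich} gives $\Psi_n>1$. Suppose instead that $G_{\psi,R}(\hh)>1+\delta$. By Lemma \ref{lem:lln} and the uniform convergence of $\psi_n$ on $[-R,R]$,
\begin{equation}\label{eq:bulk}
\frac1n\sum_{i=1}^n\psi_n([U_i]_R)=G_{\psi,R}(\hh)+o_P(1).
\end{equation}
The left side is at most $\Psi_n$, so (b) follows from \eqref{eq:out}.

\emph{Step 4: condition (a).} Assume \eqref{eq:in}. For $2M\le k\le L$ put $j=\lceil(1-\delta/2)k\rceil$, so that $M\le j\le k$. Since $\rho_s$ is nonincreasing in $s$,
$$V_k^\pm\le\frac kj\big(j\rho_{j/L}(\pm\hh)+\eta\delta j\big)\le\frac kj\big((1-2\delta)+\delta\big)u_{n,j}^\pm<u_{n,j}^\pm .$$
Consequently $e^{-k}\psi_n(\pm V_k^\pm)\le e^{j-k}\le e^{1-\delta k/2}$. Choose $k_1\ge2M$ with $22\sum_{k>k_1}e^{1-\delta k/2}\le\delta$. On the event considered, $V_{k_1}^\pm$ is bounded by a constant $R$. Then \eqref{eq:sandwich} and \eqref{eq:bulk} give
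$$\Psi_n\le G_{\psi,R}(\hh)+\delta+o_P(1)\le1-2\delta+o_P(1).$$
This proves (a), and hence (i).

(ii) Suppose first that $\psi$ is Lipschitz and that $D$ is a finite subset of $(0,1)\times(\R\setminus\{0\})$. Put
$$\tilde\psi_n(u)=\psi(u)+\sum_{(s,t)\in D}e^{sL}(tu-sL)_+,\qquad H_{s,t}=\frac1n\sum_{i=1}^ne^{sL}(tU_i-sL)_+ .$$
On $\{\rho_s(t\hh)\ge1+\delta\}$, apply Lemma \ref{lem:order} with $k=\lfloor sL\rfloor$. Up to an event of vanishing probability, at least $ne^{-sL}$ indices satisfy $tU_i\ge(1+\delta/2)sL$, so $H_{s,t}\ge\delta sL/2\to\infty$. On $\{\rho_s(t\hh)\le1-\delta\}$, apply it with $k=\lceil s'L\rceil$, where $s<s'<\min(1,s/(1-\delta))$. Up to an event of vanishing probability, at most $4ne^{-s'L}$ indices satisfy $tU_i>sL$, so $H_{s,t}=O_P(Le^{-(s'-s)L})\to0$. Together with Lemma \ref{lem:lln}, \eqref{eq:in} and \eqref{eq:out}, this shows that the rule $n^{-1}\sum_i\tilde\psi_n(U_i)\le1$ satisfies (a) and (b), even if an $o_P(1)$ term is added to the statistic.

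We now smooth $\tilde\psi_n$. On $[-\sqrt n,\sqrt n]$ it is a uniform limit of finite nonnegative combinations of the functions $(\pm u-r)_+$ with $r>0$. Mollify such a combination so that it still vanishes near $0$, and add $(2/c_n)\epsilon^2(\sqrt{1+u^2/\epsilon^2}-1)$ with $\epsilon$ small. This gives a convex $C^2$ function $\psi_n$ on $\R$ such that
$$\psi_n(0)=\psi_n'(0)=0,\qquad\psi_n''(0)=2/c_n,\qquad|\psi_n-\tilde\psi_n|\le1/n\ \text{ on }[-\sqrt n,\sqrt n].$$
Then $\phi_n(x)=(c_n/2n)\psi_n(\sqrt n(x-1))$ belongs to $\mathcal F$, and $(\phi_n,c_n)$ has limit region $C(\psi,D)$.

In general, take Lipschitz convex functions $0\le\psi^{(j)}\uparrow\psi$ and finite sets $D^{(j)}\to D$ of the above kind. The indicator of $C(\psi^{(j)},D^{(j)})$ converges to that of $C(\psi,D)$ outside $\{g_D=1\}$, which is a null set by homogeneity. So the $\Gamma_0$-measure of the symmetric difference tends to zero. It remains to use the $j$th procedure at sample size $n$, with $j=j(n)\to\infty$ slowly enough.
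\end{proof}

We next ask how much can be gained by the choice of $\phi$. Let $\bar\pi(h)$ be the supremum of $\limsup_nP_h(T_{\phi_n,n}>c_n)$ over all procedures of level $\gamma$.

\begin{theorem}\label{th:np}
Assume $\mathcal A_1$--$\mathcal A_4$.
\begin{itemize}
\item[(i)] If $C_1\ne C_2$ are limit regions of level $\gamma$, then $\pi_{C_1}-\pi_{C_2}$ takes both signs.
\item[(ii)] For $h=(a,v)\ne0$, we have $\bar\pi(h)\le\Phi(\sqrt{h'\mathcal Ih}-z_\gamma)$. Equality holds if and only if $a=0$, $q=1$, $B\equiv0$, and $\partial_\beta\Sigma(\beta_0,x)$ is either positive semidefinite for all $x$ or negative semidefinite for all $x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The two sets are closed, convex and of equal positive measure, so neither contains the other. Hence some ball $O\subset C_1$ is strictly separated from $C_2$. That is, for some $u$, $r$ and $\delta>0$, we have $u'\mathcal I\xi\le r$ on $C_2$ and $u'\mathcal I\xi\ge r+\delta$ on $O$. Then $\Gamma_{tu}(C_1)/\Gamma_{tu}(C_2)\ge\Gamma_0(O)e^{t\delta}$, which exceeds $1$ for large $t$. Now exchange the two sets.

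(ii) By splicing procedures along a sparse sequence of sample sizes, we see that the supremum $\bar\pi(h)$ is attained. By Theorem \ref{th:main}, $\bar\pi(h)=\pi_C(h)$ for some $C=C(\psi,D)$ of level $\gamma$. The Neyman-Pearson lemma gives the inequality. It also shows that equality forces $C=\{\xi:h'\mathcal I\xi\le z_\gamma\sqrt{h'\mathcal Ih}\}$.

Suppose that $C$ is this half-space. If $\psi\not\equiv0$, then $\psi(u)\ge\kappa(\pm u)_+-\kappa'$ for one of the signs. As $S_\xi$ is centered, $G_\psi(\xi)\ge\frac\kappa2E|S_\xi|-\kappa'$. Since $E|S_\xi|$ is a norm, $C$ would be bounded. So $\psi\equiv0$, and $D$ contains a point $(s,t)$ with $t\ne0$. The hyperplane $H=\{h'\mathcal I\xi=0\}$ lies in $C$, so $\rho_s$ vanishes on $H$ by homogeneity. By \eqref{eq:nondeg} and a count of dimensions, $q=1$, $B\equiv0$ and $H=\R^p\times\{0\}$. As $\mathcal I$ is block diagonal, $a=0$. The ray through $-h$ also lies in $C$, so $\rho_s(-th)=0$. This means that $A(tv,x)\succeq0$ for every $x$.

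Conversely, under these conditions $\rho_1(a,v)$ is a positive multiple of $v_+$ or of $(-v)_+$. With $\psi\equiv0$ and $D=\{(1,t)\}$ for a suitable $t$, the region \eqref{eq:C} is the required half-space, and Theorem \ref{th:main}(ii) applies.
\end{proof}

By part (i), the family contains no asymptotically uniformly most powerful procedure as soon as it has two limit regions. This is so in case (B), and whenever some $A(v,\cdot)$ with $v\ne0$ is positive semidefinite, because the regions $\{\rho_0\le r\}$ are then unbounded. This confirms what De Gregorio and Iacus (2011) inferred from their simulations.

Some condition is needed here. Take $\de X^1=-\alpha X^1\de t+\de W^1$ and $\de X^2=-X^2\de t+\de W^2$, where the two noises have correlation $\beta$, and let $\theta_0=(1/2,0)$ and $\tau=1/2$. Then $S_h=z_1(vz_2-ay_1)$ with $y_1,z_1,z_2$ independent standard normal variables, and $\rho_s(h)=|h|$ for all $s$. Every region \eqref{eq:C} of level $\gamma$ is the same disc, so in this model all procedures of level $\gamma$ are equivalent.

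\medskip
We turn to the power divergences. For real $\ell$ let $\psi_\ell(u)=2(e^{\ell u}-1-\ell u)/\ell^2$, with $\psi_0(u)=u^2$, and write $G_\ell=G_{\psi_\ell}$. Then $G_0(h)=h'\mathcal Ih$, and $G_\ell(h)=2(Ee^{S_{\ell h}}-1)/\ell^2$ for $\ell\ne0$. Here
\begin{equation}\label{eq:mgf}
Ee^{S_h}=\int\det(I_d-A)^{-1/2}\exp\Big\{\tfrac12m'(I_d-A)^{-1}m-\tfrac12\tr A\Big\}\,\mu(\de x),
\end{equation}
where $m=m(a,x)$, $A=A(v,x)$, and the integrand is infinite unless $A\prec I_d$. The function $G_\ell$ is finite, hence continuous, on the open set $\{\rho_0(\ell h)<1\}$, and it is infinite on $\{\rho_0(\ell h)>1\}$. In case (B) this follows from \eqref{eq:mgf}. In case (G), $S_h$ is $\frac12Q_h$ plus an affine function of a standard Gaussian vector, and $\rho_0(h)$ is the largest eigenvalue of $Q_h$. We also put
$$F_\ell(h)=\max_{0\le s\le1}s\,(\rho_s(\ell h)-1).$$
This function is convex and nonnegative, and it vanishes exactly on $\{\rho_0(\ell h)\le1\}$.

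On $(0,\infty)$, the map $r\mapsto\Gamma_0(\rho_0>r)$ is continuous and strictly decreasing, from a value at least $1/2$ to $0$. The \emph{critical index} $\ell_*\in(0,\infty)$ is therefore well defined by
$$\Gamma_0(\rho_0>1/\ell_*)=\gamma .$$

\begin{theorem}\label{th:cr}
Assume $\mathcal A_1$--$\mathcal A_4$ and let $T_n$ be the statistic \eqref{eq:T} with $\phi=\phi_{\lambda_n}$.
\begin{itemize}
\item[(i)] If $\lambda_n/\sqrt n\to\ell\in\R$, then under $P_h$ the statistic $T_n$ converges in law in $[0,\infty]$ to $G_\ell(\xi)$, where $\xi\sim\Gamma_h$.
\item[(ii)] Under $H_0$, $T_n$ converges in law to $\chi^2_{p+q}$ if $\lambda_n=o(\sqrt n)$. Otherwise it is not tight.
\item[(iii)] Let $\lambda_n/\sqrt n\to\ell\in[-\infty,\infty]$. Critical values of level $\gamma$ exist, and all of them give the limit region
$$C_\ell=\begin{cases}\{G_\ell\le r\},&|\ell|<\ell_*,\\ \{F_\ell\le r\},&\ell_*\le|\ell|<\infty,\\ \{h:\rho_1(\pm h)\le r\},&\ell=\pm\infty,\end{cases}$$
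where $r\ge0$ is such that $\Gamma_0(C_\ell)=1-\gamma$. One may take $c_n=r$ if $|\ell|<\ell_*$, and $c_n=n^r$ if $\ell_*<|\ell|<\infty$.
\end{itemize}
In particular, if $B\equiv0$, then $C_\ell=\{h:\rho_0(\sgn(\ell)h)\le1/\ell_*\}$ for all $|\ell|\ge\ell_*$. The limit power then depends neither on $|\ell|$ nor on the drift component $a$.
\end{theorem}

\begin{proof}
We have $T_n=n^{-1}\sum_if_n(U_i)$ with $f_n(u)=2n\phi_{\lambda_n}(1+u/\sqrt n)$. Put $\ell_n=(\lambda_n-1)/\sqrt n$. Then $f_n(0)=f_n'(0)=0$ and
\begin{equation}\label{eq:f2}
f_n''(u)=2(1+u/\sqrt n)^{\lambda_n-1}=2\exp\{\ell_nu(1+o(1))\}
\end{equation}
uniformly for $|u|\le L^2$. This range contains all the $U_i$ with probability tending to one.

Let $\ell$ be finite. Integrating \eqref{eq:f2} twice shows that $f_n\to\psi_\ell$ locally uniformly. It also shows that, for every $\varepsilon\in(0,1)$ and all large $n$,
$$|\log(1+f_n(u))-(\ell u)_+|\le\varepsilon|u|+\kappa_\varepsilon,\qquad|u|\le L^2 .$$
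Hence, on $E_n(M,\varepsilon)\cap\{|\hh|\le K\}$,
\begin{equation}\label{eq:terms}
\Big|\log\big(1+\max_\pm f_n(\pm V_k^\pm)\big)-k\rho_{k/L}(\ell\hh)\Big|\le\kappa\varepsilon k+\kappa_\varepsilon,\qquad M\le k\le L,
\end{equation}
where $\kappa$ does not depend on $\varepsilon$.

Suppose that $\hh$ lies in a compact set on which $\rho_0(\ell h)\le1-\delta$. For small $\varepsilon$, \eqref{eq:terms} gives $e^{-k}f_n(\pm V_k^\pm)\le\kappa_\varepsilon e^{-\delta k/2}$. By Dini's theorem, $G_{\psi_\ell,R}\uparrow G_\ell$ uniformly on that set. So \eqref{eq:sandwich}, with $k_1$ and $R$ large, and Lemma \ref{lem:lln} give $T_n=G_\ell(\hh)+o_P(1)$ there. On a compact subset of $\{\rho_0(\ell h)>1\}$, we have $G_{\psi_\ell,R}\uparrow\infty$ uniformly, and $T_n\ge G_{\psi_\ell,R}(\hh)-o_P(1)$ shows that $T_n\to\infty$ there. The set $\{\rho_0(\ell h)=1\}$ is null, so (i) follows from $\mathcal A_3$.

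The last sum in \eqref{eq:sandwich} has at most $2L$ terms, and for fixed $R$ the truncated mean is bounded. Thus \eqref{eq:sandwich} and \eqref{eq:terms} also give
\begin{equation}\label{eq:free}
\log(1+T_n)/\log n=F_\ell(\hh)+o_P(1).
\end{equation}

Let $\ell=+\infty$; the case $\ell=-\infty$ is symmetric. By \eqref{eq:f2}, $f_n(u)\le u^2$ for $-L^2\le u\le0$, and
$$e^{\ell_n(u-1)(1+o(1))}\le f_n(u)\le u^2e^{\ell_nu(1+o(1))},\qquad1\le u\le L^2 .$$
Moreover $f_n(V_L^+)/n\le T_n\le\max_\pm f_n(\pm V_L^\pm)$. Since $\ell_n\to\infty$, Lemma \ref{lem:order} gives
\begin{equation}\label{eq:max}
\log(1+T_n)/(\ell_n\log n)=\rho_1(\hh)+o_P(1).
\end{equation}
Statement (ii) follows from (i) and \eqref{eq:max} by passing to subsequences.

For (iii), note that a nonnegative convex function vanishing at $0$ takes each value in $(0,\infty)$ at most once on each ray from $0$. So the laws of $G_\ell$, $F_\ell$ and $\rho_1$ under $\Gamma_0$ have no atoms in $(0,\infty)$. There are four cases.
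\begin{itemize}
\item If $|\ell|<\ell_*$, then $\Gamma_0(G_\ell=\infty)<\gamma$ and $G_\ell>0$ off the origin. Hence a suitable $r>0$ exists, and $c_n=r$ gives $C_\ell$ by the proof of (i).
\item If $\ell_*<|\ell|<\infty$, then $\Gamma_0(F_\ell>0)>\gamma$. Hence a suitable $r>0$ exists, and $c_n=n^r$ gives $C_\ell$ by \eqref{eq:free}.
\item If $|\ell|=\ell_*$, take $r=0$ and $c_n=L$. Indeed, $T_n$ is bounded in probability on compact subsets of $\{\rho_0(\ell h)<1\}$, and by \eqref{eq:free} it exceeds a power of $n$ on compact subsets of $\{\rho_0(\ell h)>1\}$.
\item If $|\ell|=\infty$, a suitable $r>0$ exists because $\Gamma_0(\rho_1>0)>\gamma$. Take $c_n=n^{r|\ell_n|}$ and use \eqref{eq:max}.
\end{itemize}
Finally, two sequences of critical values for $T_n$ give nested rejection events. If both have level $\gamma$, these events differ with vanishing probability.
\end{proof}

With a single, monotone volatility parameter, the effect of a large index has a definite direction.

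\begin{theorem}\label{th:bias}
Assume $\mathcal A_1$--$\mathcal A_4$, $q=1$ and $\partial_\beta\Sigma(\beta_0,x)\succeq0$ for all $x$. Let $0<|\ell|\le\infty$.
\begin{itemize}
\item[(i)] The derivative $\partial_v\pi_{C_\ell}(0)$ is nonzero and has the sign of $\ell$. In particular, the limit test is biased.
\item[(ii)] If $B\equiv0$, then $\ell_*=\sqrt{\mathcal I_\sigma}/(z_\gamma\sup_x\lambda_{\max}(A(1,x)))$, and for $|\ell|\ge\ell_*$
$$\pi_{C_\ell}(a,v)=\Phi\big(\sgn(\ell)\,v\sqrt{\mathcal I_\sigma}-z_\gamma\big).$$
If moreover $\sigma(\beta,x)=\beta\sigma_1(x)$ with $\beta_0>0$, then $\ell_*=\sqrt{d/2}\,/z_\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $C_{-\ell}=-C_\ell$, we may take $\ell>0$. Let $v>0$. Clearly $\rho_s(a,-v)\le\rho_s(a,v)$. Diagonalize $A$ in \eqref{eq:mgf} and use
$$(1+t)^{-1/2}e^{t/2}<(1-t)^{-1/2}e^{-t/2},\qquad0<t<1 .$$
This gives $G_\ell(a,-v)\le G_\ell(a,v)$, with strict inequality when the right side is finite. In all three regimes, therefore, $(a,v)\in C_\ell$ implies $(a,-v)\in C_\ell$.

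The set $C_\ell$ meets the half-axis $\{(0,v):v\ge0\}$ in a segment $0\le v\le\bar v$, with $0<\bar v<\infty$. The point $(0,-\bar v)$ is interior to $C_\ell$. In the last two regimes this holds because $\rho_0(0,-\bar v)=0$. In the first, $G_\ell$ is continuous at that point and $G_\ell(0,-\bar v)<G_\ell(0,\bar v)\le r$. Hence the set
$$O=\{(a,v):\ v>0,\ (a,v)\notin C_\ell,\ (a,-v)\in C_\ell\}$$
has nonempty interior. As $\Gamma_0$ is invariant under $v\mapsto-v$,
$$\partial_v\pi_{C_\ell}(0)=\mathcal I_\sigma\int_{C_\ell^c}v\,\de\Gamma_0=\mathcal I_\sigma\int_Ov\,\de\Gamma_0>0 .$$

(ii) Here $\rho_0(a,v)=v_+\sup_x\lambda_{\max}(A(1,x))$, and $v$ is $N(0,1/\mathcal I_\sigma)$ under $\Gamma_0$. The first two formulas follow from Theorem \ref{th:cr}. In the scale model, $A(1,x)=(2/\beta_0)I_d$ and $\mathcal I_\sigma=2d/\beta_0^2$.
\end{proof}

In the setting of part (ii), a statistic designed as an omnibus test of all $p+q$ parameters becomes the optimal one-sided test of $\beta$ alone. For a scalar scale model and $\gamma=0.05$, this happens from $|\lambda|\approx0.43\sqrt n$ on. Comparing with Theorem \ref{th:np}, whenever the family reaches the Neyman-Pearson bound, a power divergence already does.

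\section{Numerical analysis}\label{sec:num}

We compare the limit formulas with the Ornstein-Uhlenbeck experiment of De Gregorio and Iacus (2011, Table 1). The comparison is illustrative and involves no new simulation. The model is
$$\de X_t=(\alpha_1-\alpha_2X_t)\de t+\beta\,\de W_t,\qquad\theta_0=(0.5,\,0.5,\,0.25),$$
with $T=n^{1/3}$ and $\gamma=0.05$. In the coordinates $\eta=(4(a_1-a_2),\,-a_2,\,4\sqrt2\,v)$, the information matrix is the identity, and
$$S_h=\eta_1z+\eta_2yz+\eta_3\frac{z^2-1}{\sqrt2},\qquad\{\rho_0\le r\}=\Big\{\sqrt2\,\eta_3+\frac{\eta_2^2}{r}\le r\Big\}.$$
At the critical index, the acceptance region is thus bounded by a parabolic cylinder. Along the direction $h=(t,t,t)$ used in the experiment, the limit power at $\ell=\ell_*$ is
$$\pi_*(t)=E\,\Phi\left(4\sqrt2\,t+\frac{(Y+t)^2/r-r}{\sqrt2}\right),\qquad Y\sim N(0,1),\quad r=1/\ell_* .$$
At $\ell=-\ell_*$ it is $\pi_*(-t)$. Solving $\pi_*(0)=0.05$ by quadrature gives $r\approx2.84$ and $\ell_*\approx0.35$. For $n=1000$ the transition is therefore at $|\lambda|\approx11$. The index $\lambda=-10$ of the experiment is close to critical and far from the chi squared regime.

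\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$t$&0.1&0.2&0.3&0.4&0.5&0.6\\
\hline
GQLRT, published simulation&0.078&0.138&0.263&0.444&0.635&0.805\\
Limit for fixed $\phi$, from $\chi^2_3(33t^2)$&0.07&0.14&0.27&0.46&0.67&0.84\\
\hline
$\lambda=-10$, published simulation&0.122&0.232&0.429&0.640&0.800&0.920\\
Critical limit $\pi_*(t)$&0.13&0.27&0.48&0.69&0.85&0.95\\
\hline
Opposite direction, $\pi_*(-t)$&0.02&$<0.01$&$<0.01$&$<0.01$&$<0.01$&$<0.01$\\
\hline
\end{tabular}
\caption{Empirical powers for $n=1000$ from De Gregorio and Iacus (2011), and limit powers.}
\label{tab}
\end{table}

The experiment explores only one side of $\theta_0$. The power formula in that paper adds the shift to the hypothesized value, so that the true volatility is the smaller one. With the ratio oriented as in \eqref{eq:T}, this is the side favored by $\lambda<0$, and we have read the experiment in this way. We draw three observations.
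\begin{itemize}
\item The critical limit reproduces most of the observed advantage over the GQLRT, whereas the theory for fixed $\phi$ predicts none (Table \ref{tab}).
\item In the opposite direction, the limit power is below the level. A comparison of different $\phi$ should therefore use alternatives on both sides.
\item For very large indices, the limit test depends on the design. The region $\{\rho_1\le r\}$ meets the $\eta_3$-axis at $r/\sqrt2$ and the $\eta_2$-axis at $\pm r/(2\sqrt{\tau(1-\tau)})$. Its shape varies with $\tau$, although the Gaussian limit experiment does not.
\end{itemize}

\section{Extension to other statistics and models}\label{sec:ext}

Section 4 of De Gregorio and Iacus (2011) defines $p_i$ as the exponential of the \emph{negative} quasi-loglikelihood, which inverts the ratio in \eqref{eq:T}. Lemma \ref{lem:exp} then holds with $-\hh$ in place of $\hh$. The class \eqref{eq:C} is stable under $C\mapsto-C$, so Theorems \ref{th:main} and \ref{th:np} are unchanged. In Theorems \ref{th:cr} and \ref{th:bias}, the sign of $\ell$ is reversed.

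Lemma \ref{lem:exp} also holds for $\sqrt n\log(p_i(\hat\theta_n)/p_i(\theta_0))$. Sums of convex functions of the log-ratios, of which the $L^2$ statistic of De Gregorio and Iacus (2019) is the quadratic case, therefore have the same class of limit regions.

The necessity of $\lambda_n=o(\sqrt n)$ does not require $\mathcal A_4$, because Lemmas \ref{lem:exp} and \ref{lem:lln} do not use it. Suppose that $\lambda_n/\sqrt n\to\ell\in(0,\infty]$ along a subsequence, and fix $0<\ell'<\ell$. For each $R$, \eqref{eq:f2} gives $f_n\ge\psi_{\ell'}$ on $[0,R]$ for large $n$. Hence $T_n\ge G_{\psi,R}(\hh)-o_P(1)$ with $\psi(u)=\psi_{\ell'}(u_+)$. As $R\to\infty$, $G_{\psi,R}(h)$ tends to infinity on the nonempty open set of those $h$ for which some $\ell'A(v,x)$ has an eigenvalue larger than $1$. So $T_n$ is not tight. Negative $\ell$ is treated in the same way.

The classification itself uses $\mathcal A_4$ through Lemma \ref{lem:order}. We have not proved it for other models with unbounded score coefficients, such as the Cox-Ingersoll-Ross process, where the extremes of the score may be of larger order than $\log n$.

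\section{Appendix}

\begin{lemma}\label{lem:inc}
Under $\mathcal A_1$ and $\mathcal A_2$, for every $k\ge2$ and uniformly in $i$ and $t\in[t_{i-1},t_i]$,
$$E|X_t-X_{i-1}|^k=O(\Delta_n^{k/2}),\qquad E|\zeta_i-Z_i|^k=O(\Delta_n^{k/2}).$$
\end{lemma}

\begin{proof}
The first bound follows from the Burkholder-Davis-Gundy inequality, linear growth and the moment condition. The vector $\Delta_n^{1/2}\Sigma^{1/2}(\beta_0,X_{i-1})(\zeta_i-Z_i)$ equals
$$\int_{t_{i-1}}^{t_i}\{b(\alpha_0,X_t)-b(\alpha_0,X_{i-1})\}\de t+\int_{t_{i-1}}^{t_i}\{\sigma(\beta_0,X_t)-\sigma(\beta_0,X_{i-1})\}\de W_t .$$
By the Lipschitz condition and the first bound, its $k$th moment is $O(\Delta_n^k)$ for every $k$. The Cauchy-Schwarz inequality and the polynomial growth of $\Sigma^{-1/2}$ give the second bound.
\end{proof}

\begin{lemma}\label{lem:erg}
Under $\mathcal A_1$ and $\mathcal A_2$, $n^{-1}\sum_if(X_{i-1})\to\int f\de\mu$ in probability for every continuous $f$ of polynomial growth.
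\end{lemma}

\begin{proof}
If $f$ has compact support, uniform continuity and Lemma \ref{lem:inc} show that the average differs from $T^{-1}\int_0^Tf(X_t)\de t$ by $o_P(1)$. The general case follows by truncation, since the moments of $X_t$ are bounded and those of $\mu$ are therefore finite.
\end{proof}

\begin{lemma}\label{lem:gauss}
(i) Let $(Y_t)_{0\le t\le1}$ be a continuous Gaussian process with $Y_t\sim N(0,I_d)$. Then $\bar y=E\sup_t|Y_t|$ is finite, and $P(\sup_t|Y_t|>\bar y+x)\le e^{-x^2/2}$ for $x>0$.

(ii) If $Y$ and $\tilde Y$ are jointly Gaussian $N(0,I_d)$ vectors and $f(Y)$ is square integrable, then
$$|\mathrm{Cov}(f(Y),f(\tilde Y))|\le\|EY\tilde Y'\|\,\Var f(Y),$$
where $\|\cdot\|$ is the operator norm.
\end{lemma}

\begin{proof}
Part (i) is the inequality of Borell (1975), applied to the process $u'Y_t$ with $|u|=1$. Part (ii) holds because the maximal correlation of two jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960).
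\end{proof}

\end{document}
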